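\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Dynamic State-Feedback Control for LPV Systems: Short Stability Proofs and the Limits of Convergence to the LQR Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we re-examine the dynamic state-feedback controller of Gie{\ss}ler, Strehle, Illerhaus, and Hohmann for linear parameter-varying (LPV) systems. Its gain follows a projected gradient flow of the linear quadratic regulator (LQR) cost inside a hyperrectangle, which is assumed to consist of stabilizing gains and to have the optimal gain in its interior. Their main convergence theorem asserts that, for a constant parameter, the gain tends to the optimal one from every interior initial value. This theorem cannot be proved at full strength, because it is false. We give two counterexamples that can be checked by hand, one of which is even quadratically stable. We show that the theorem holds for all admissible data exactly when the plant has one state, or two states and one input. It also holds for every single-input plant that passes the quadratic stability test of the original paper. In these cases, one Lyapunov function gives a short proof for both variants of the controller. In any dimension, the original hypotheses yield convergence to a Karush--Kuhn--Tucker point, which need not be optimal. The original theorems on quadratic stability and local frozen-time stability are correct, and we reprove each in a few lines, the latter in a stronger form.
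\end{abstract}

\section{Introduction}

The optimal feedback gain of a linear parameter-varying (LPV) plant changes with the operating point. Gie{\ss}ler, Strehle, Illerhaus, and Hohmann \cite{G} follow it online by letting the gain descend the linear quadratic regulator (LQR) cost. The descent is confined to a hyperrectangle $\mathcal C$ of stabilizing gains, so that finitely many linear matrix inequalities (LMIs) can certify stability under fast parameter changes.

Their main result concerns a constant parameter. It states that the gain converges to the optimal one from anywhere in the interior of $\mathcal C$. This is \cite[Thm.~3]{G} for the basic controller and \cite[Thm.~5]{G} for a variant that also uses the plant state. \emph{Both statements are false in general.} Although the cost has only one stationary point, it can have further local minima on the boundary of $\mathcal C$. We therefore fall short of the theorem as stated, as any correct proof must. We determine the dimensions in which it is true and give a short proof for them.

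\subsection{Literature Review}
The unconstrained gradient flow of the LQR cost converges to the optimal gain \cite{Bu,FP}, even though the cost need not be star-convex \cite{Fazel}. Constraints change this picture. Fatkhullin and Polyak \cite[Ex.~3.4]{FP} exhibit two local minima for a third-order plant with a scalar output gain, and our second counterexample uses the same mechanism. Local minima under passivity constraints are reported in \cite{GH}. In the setting of \cite{G}, however, the constraint set is convex, consists of stabilizing gains, and surrounds the unconstrained optimum. We know of no earlier counterexample in this setting and of no other proof of the theorems of \cite{G}.

The projected flow is due to Jongen and Stein \cite{JS}. Shikhman and Stein \cite{SS} identify its stable equilibria with the constrained local minima. Our Lyapunov function is the Bregman distance used for Hessian Riemannian flows in \cite{ABB}. It decreases whenever the cost increases along rays from the optimum, a property known as variational coherence \cite{Zhou}. A related inequality for discrete-time gain scheduling is derived in \cite{SBM} from a bound on a covariance mismatch. For a single input, we obtain the property from quadratic stability. The link is the known necessity of the circle criterion for a common quadratic Lyapunov function (see \cite{SN,KN}), which we reprove. Our general convergence result applies the {\L}ojasiewicz argument of \cite{AMA}; see \cite{CFS} for related results on mirror flows.

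\subsection{Contributions}
Under the hypotheses of \cite{G}, recalled in Section~\ref{sec:problem}, the contributions are as follows.
\begin{enumerate}
\item We reprove the quadratic stability test \cite[Thm.~2]{G} and the local stability result \cite[Thm.~4]{G} at full strength. For the latter, a linearization gives exponential stability for both controllers and removes the hypothesis $Q\succ0$.
\item We prove \cite[Thms.~3 and 5]{G} by one short argument in three cases: single-input plants that pass the LMI test, plants with one state or with two states and one input, and plants that satisfy a frequency inequality. The argument uses neither the theory of projected flows nor the invariance principle.
\item We disprove \cite[Thms.~3 and 5]{G} in all other dimensions. With at least two states and two inputs, they fail even if the LMI test is passed.
\item We show that, for a constant parameter, the gain always converges to a Karush--Kuhn--Tucker (KKT) point.
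\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:pre} collects standard formulas, and Section~\ref{sec:problem} states the problem. The positive results are in Section~\ref{sec:analysis} and the counterexamples in Section~\ref{sec:counter}. Section~\ref{sec:conc} concludes.

\subsection{Notation}
We identify $K\in\mathbb R^{m\times n}$ with $\vect(K)$, whose entries are $K_i$, and write $\langle U,V\rangle=\tr(U^\top V)$. The conjugate transpose is $(\cdot)^{\mathsf H}$, and $j$ is the imaginary unit. The interior and the boundary of $\mathcal C$ are $\inte\mathcal C$ and $\partial\mathcal C$.

\section{Preliminaries}
\label{sec:pre}

\subsection{LQR Cost and Its Gradient}
Let $R\succ0$ and $Q\succeq0$, let $(A,B)$ be stabilizable, and let $(A,\sqrt Q)$ be detectable. Write $A_K=A-BK$. The Riccati equation
\begin{equation*}
A^\top P+PA-PBR^{-1}B^\top P+Q=0
\end{equation*}
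has a unique stabilizing solution $P^*$. The optimal gain is $K^*=R^{-1}B^\top P^*$, and $A_*=A-BK^*$ is Hurwitz.

For Hurwitz $A_K$ and $\Sigma\succ0$, define $P_K\succeq0$ and $Y\succ0$ by
\begin{align}
A_K^\top P_K+P_KA_K+Q+K^\top RK&=0,\label{eq:P}\\
A_KY+YA_K^\top+\Sigma&=0.\label{eq:Y}
\end{align}
Both are rational in $K$, and $P_{K^*}=P^*$. The gradient of $K\mapsto\tr(P_K\Sigma)$ is \cite[Lem.~3.11]{FP}
\begin{equation}
G(K,\Sigma)=2(RK-B^\top P_K)Y.\label{eq:G}
\end{equation}
If $G=0$, then $P_K$ is a stabilizing solution of the Riccati equation, and so $K=K^*$.

\subsection{Projection on a Hyperrectangle}
Let $\mathcal C=\prod_i[\underline C_i,\overline C_i]$ with half-widths $r_i>0$. Let $g$ collect the constraint functions $a_i=K_i-\underline C_i$ and $b_i=\overline C_i-K_i$, and let $J_g$ be its Jacobian. In \cite{G}, the gradient is multiplied by
\begin{equation*}
M(K)=I-J_g^\top\bigl(2\diag(g)+J_gJ_g^\top\bigr)^{-1}J_g .
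\end{equation*}
The inverted matrix splits into the blocks $\left[\begin{smallmatrix}2a_i+1&-1\\-1&2b_i+1\end{smallmatrix}\right]$. Inverting these and using $a_i+b_i=2r_i$ shows that $M(K)$ is diagonal with entries
\begin{equation}
\mu_i(K_i)=\frac{a_ib_i}{a_ib_i+r_i}.\label{eq:mu}
\end{equation}
Thus $\mu_i$ is smooth near $[\underline C_i,\overline C_i]$, positive inside this interval, and has a simple zero at each endpoint.

\section{Problem Formulation and Approach}
\label{sec:problem}

The plant is $\dot x=A(\rho(t))x+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrix $A(\rho)$ is affine in $\rho$, and $\rho(t)$ is piecewise continuous with values in a compact convex polytope $\mathcal P$.

\begin{definition}[Closed-loop system]
For $\alpha>0$ and $\sigma\in\{0,1\}$, the closed-loop system is
\begin{subequations}\label{eq:cl}
\begin{align}
\dot x&=(A(\rho(t))-BK)x,\\
\dot K_i&=-\alpha\,\mu_i(K_i)\,G_i(K,I+\sigma xx^\top),
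\end{align}
\end{subequations}
where $G$ is evaluated with $A=A(\rho(t))$.
\end{definition}

The basic controller of \cite{G} is $\sigma=0$, and the modified one is $\sigma=1$. The next two assumptions are Assumptions~1 and~3 of \cite{G}. The first is in force throughout.

\begin{assumption}\label{as:1}
We have $R\succ0$ and $Q\succeq0$. For each $\rho\in\mathcal P$, $(A(\rho),B)$ is stabilizable and $(A(\rho),\sqrt Q)$ is detectable.
\end{assumption}

\begin{assumption}\label{as:2}
For each $\rho\in\mathcal P$, the optimal gain lies in $\inte\mathcal C$, and $A(\rho)-BK$ is Hurwitz for all $K\in\mathcal C$.
\end{assumption}

We say that \emph{the LMI test holds} if some $X\succ0$ satisfies
\begin{equation}
(A(\rho)-BK)^\top X+X(A(\rho)-BK)\prec0\label{eq:lmi}
\end{equation}
at all vertices of $\mathcal P\times\mathcal C$. When $\rho$ is constant, we write $A=A(\rho)$ and use the notation of Section~\ref{sec:pre}. The statement under examination is the following.

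\begin{claim}[{\cite[Thms.~3 and 5]{G}}]
Let Assumption~\ref{as:2} hold and let $\rho$ be constant. For $\sigma=0$, $K(t)\to K^*$ whenever $K(0)\in\inte\mathcal C$. For $\sigma=1$ and $Q\succ0$, the region of attraction of $(0,K^*)$ in $\mathbb R^n\times\mathcal C$ is $\mathbb R^n\times\inte\mathcal C$.
\end{claim}

Our approach is to work with the errors
\begin{equation*}
\Delta=K-K^*,\qquad Z(\Delta)=P_K-P^* .
\end{equation*}
Subtract \eqref{eq:P} at $K^*$ from \eqref{eq:P} at $K$ and use $B^\top P^*=RK^*$. This gives the standard identity (cf.\ \cite[Eq.~(10)]{Bu})
\begin{equation}
A_K^\top Z+ZA_K+\Delta^\top R\Delta=0,\qquad A_K=A_*-B\Delta,\label{eq:Z}
\end{equation}
and turns \eqref{eq:G} into
\begin{equation}
G=2(R\Delta-B^\top Z)Y.\label{eq:GZ}
\end{equation}
In the variables $(x,\Delta)$, the frozen-time system therefore depends on $A$ and $Q$ only through $A_*$ and the shifted box $\mathcal C-K^*$.

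\section{Stability and Optimality Analysis}
\label{sec:analysis}

We first treat the two stability results, which need no additional hypothesis, and then turn to the Claim.

\subsection{Boundedness and Quadratic Stability}

\begin{theorem}\label{th:quad}
Let $\sigma\in\{0,1\}$.
\begin{enumerate}
\item If $A(\rho)-BK$ is Hurwitz on $\mathcal P\times\mathcal C$, then the solutions of \eqref{eq:cl} with $K(0)\in\mathcal C$ exist for all $t\ge0$, and the gain can leave neither $\inte\mathcal C$ nor $\partial\mathcal C$.
\item The LMI test holds if and only if the plant is quadratically stable, that is, one $X\succ0$ satisfies \eqref{eq:lmi} on all of $\mathcal P\times\mathcal C$. In that case $x(t)\to0$ exponentially for every parameter trajectory and every $K(0)\in\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a solution, $K_i$ satisfies a scalar equation $\dot K_i=\gamma(t)\mu_i(K_i)$ with locally bounded $\gamma$. Both endpoints of $[\underline C_i,\overline C_i]$ are constant solutions of this equation, so by uniqueness $K_i$ can neither reach nor leave them. Hence $K$ stays in $\mathcal C$ and $x$ grows at most exponentially, which proves the first part.

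The left side of \eqref{eq:lmi} is affine in $(\rho,K)$. If it is $\preceq-\kappa X$ at the vertices for some $\kappa>0$, the same is true on $\mathcal P\times\mathcal C$. The first part then applies, and $\frac{d}{dt}x^\top Xx\le-\kappa\,x^\top Xx$. The converse is immediate.
\end{proof}

\subsection{Stability of Frozen-Time Closed-Loop Systems}

\begin{theorem}\label{th:local}
Let Assumption~\ref{as:2} hold, let $\rho$ be constant, and let $\sigma\in\{0,1\}$. Then $(0,K^*)$ is a locally exponentially stable equilibrium of \eqref{eq:cl}.
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, $Z=O(\|\Delta\|^2)$. Let $Y_*\succ0$ solve \eqref{eq:Y} for $K=K^*$ and $\Sigma=I$. By \eqref{eq:GZ}, the linearization of \eqref{eq:cl} is
\begin{equation*}
\dot x=A_*x,\qquad \vect\dot\Delta=-2\alpha M(K^*)(Y_*\otimes R)\vect\Delta .
\end{equation*}
Both blocks are Hurwitz, the second because a product of two positive definite matrices has positive eigenvalues.
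\end{proof}

\subsection{Optimality of the Dynamic Controller}

\begin{theorem}\label{th:global}
Let Assumption~\ref{as:2} hold, let $\rho$ be constant, and let $\sigma\in\{0,1\}$. Suppose that one of the following is true:
\begin{enumerate}
\item[(a)] $m=1$ and the LMI test holds;
\item[(b)] $n=1$, or $(n,m)=(2,1)$;
\item[(c)] for all vertices $K$ of $\mathcal C$ and all $\omega\in\mathbb R$, the matrix $L=\Delta(j\omega I-A_*)^{-1}B$ satisfies
\begin{equation}
R(I+L)+(I+L)^{\mathsf H}R\succ0.\label{eq:pr}
\end{equation}
\end{enumerate}
Then the region of attraction of $(0,K^*)$ in $\mathbb R^n\times\mathcal C$ is $\mathbb R^n\times\inte\mathcal C$. In particular, the Claim holds.
\end{theorem}

The proof requires one lemma, which says that the cost increases along rays from $K^*$. Define the radial derivative
\begin{equation*}
D(\Delta)=\frac{d}{d\tau}Z(\tau\Delta)\Big|_{\tau=1}.
\end{equation*}

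\begin{lemma}\label{lem:radial}
Under the hypotheses of Theorem~\ref{th:global}, $D(\Delta)\succeq0$ and $D(\Delta)\ne0$ for all $K\in\mathcal C\setminus\{K^*\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:Z} and Parseval's identity,
\begin{equation}
Z(\tau\Delta)=\frac1{2\pi}\int_{\mathbb R}H_\tau^{\mathsf H}RH_\tau\,d\omega,\label{eq:pars}
\end{equation}
where
\begin{align*}
H_\tau&=\tau\Delta(j\omega I-A_*+\tau B\Delta)^{-1}\\
&=\tau(I+\tau L)^{-1}\Delta(j\omega I-A_*)^{-1}.
\end{align*}

\emph{Case (c).} Since \eqref{eq:pr} is affine in $\Delta$, it holds on all of $\mathcal C$. At $\tau=1$ we have $\partial_\tau H_\tau=E$, where $E=(I+L)^{-1}H_1\neq0$. The integrand of \eqref{eq:pars} and its derivative are $O((1+\omega^2)^{-1})$, uniformly for $\tau$ near $1$. Differentiating under the integral gives
\begin{equation*}
D(\Delta)=\frac1{2\pi}\int_{\mathbb R}E^{\mathsf H}\bigl[R(I+L)+(I+L)^{\mathsf H}R\bigr]E\,d\omega,
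\end{equation*}
which is positive semidefinite and nonzero.

\emph{Case (a).} We verify \eqref{eq:pr}, which now reads $1+\operatorname{Re}L>0$. This is clear if $B=0$. Otherwise write $(j\omega I-A_*)^{-1}B=v+jw\ne0$ with real $v,w$. Then $A_*v=-\omega w-B$, $A_*w=\omega v$, and $\operatorname{Re}L=\Delta v$. Consequently,
\begin{align*}
v^\top XA_*v+w^\top XA_*w&=-v^\top XB,\\
v^\top XA_Kv+w^\top XA_*w&=-(1+\Delta v)\,v^\top XB.
\end{align*}
Both left sides are negative, because \eqref{eq:lmi} holds at $K^*$ and at $K$. Hence $1+\Delta v>0$.

\emph{Case (b).} For $n=1$, \eqref{eq:Z} gives
\begin{equation*}
Z(\tau\Delta)=\frac{\tau^2}{2c(\tau)}\Delta^\top R\Delta,\qquad c(\tau)=\tau B\Delta-A_* .
\end{equation*}
For $(n,m)=(2,1)$, let $s^2+c_1(\tau)s+c_0(\tau)$ be the characteristic polynomial of $A_*-\tau B\Delta$, and put $N=\Delta\operatorname{adj}(-A_*)$. Then $H_\tau=\tau(s\Delta+N)/(s^2+c_1s+c_0)$ at $s=j\omega$, and \eqref{eq:pars} evaluates to
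\begin{equation*}
Z(\tau\Delta)=\frac R2\left(\frac{\tau^2}{c_1}\Delta^\top\Delta+\frac{\tau^2}{c_0c_1}N^\top N\right).
\end{equation*}
Each of $c,c_0,c_1$ is affine in $\tau$, since $B\Delta$ has rank at most one. Each is positive on $[0,1]$ by Assumption~\ref{as:2}. For any such function, $(\tau/c)'=c(0)/c^2>0$. So all scalar coefficients above have a positive derivative at $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
On $\inte\mathcal C$, define
\begin{equation*}
W(K)=\sum_i\int_{K_i^*}^{K_i}\frac{s-K_i^*}{\mu_i(s)}\,ds .
\end{equation*}
This function is positive except at $K^*$, where it vanishes. It tends to infinity at $\partial\mathcal C$, because $\mu_i$ has simple zeros at the endpoints. Its sublevel sets are therefore compact.

Along \eqref{eq:cl}, the factors $\mu_i$ cancel. With $\Sigma=I+\sigma xx^\top\succeq I$, Lemma~\ref{lem:radial} gives
\begin{equation*}
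\dot W=-\alpha\langle G,\Delta\rangle=-\alpha\tr\bigl(D(\Delta)\Sigma\bigr)\le-\alpha\tr D(\Delta).
\end{equation*}
The right side does not depend on $x$, is continuous in $K$, and is negative for $K\ne K^*$. It is thus bounded above by a negative constant on each compact set $\{\varepsilon\le W\le W(K(0))\}$ with $\varepsilon>0$. Hence $W\to0$ and $K(t)\to K^*$.

Since $A_{K(t)}\to A_*$, a quadratic Lyapunov function for $A_*$ is eventually one for the plant, and $x(t)\to0$. Finally, a gain that starts in $\partial\mathcal C$ stays there by Theorem~\ref{th:quad} and cannot approach $K^*$.
\end{proof}

\begin{remark}
The numerical example in \cite{G} has $(n,m)=(2,1)$. It falls under case (b), which explains the convergence observed there.
\end{remark}

It remains to say what follows from Assumption~\ref{as:2} alone. Call $\bar K\in\mathcal C$ a \emph{KKT point} if $\langle G(\bar K,I),K-\bar K\rangle\ge0$ for all $K\in\mathcal C$. Call it \emph{strictly complementary} if, in addition, $G_i(\bar K,I)\neq0$ whenever $\bar K_i$ is an endpoint of its interval.

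\begin{theorem}\label{th:kkt}
Let Assumption~\ref{as:2} hold, let $\rho$ be constant, and let $\sigma\in\{0,1\}$. Every solution of \eqref{eq:cl} with $K(0)\in\inte\mathcal C$ converges to $(0,\bar K)$ for some KKT point $\bar K$. The conclusion of Theorem~\ref{th:global} holds if $\partial\mathcal C$ contains no KKT point. It fails if $\partial\mathcal C$ contains a strictly complementary one.
\end{theorem}

The proof is in the Appendix. It is less elementary than the preceding ones, and no other theorem depends on it.

\section{Counterexamples}
\label{sec:counter}

In this section, we show that Theorem~\ref{th:global} covers all dimensions in which the Claim is true, with or without the LMI test.

\begin{theorem}\label{th:counter}
Let $n\ge3$ and $m\ge1$, or let $n=2$ and $m\ge2$. There are data satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $Q\succ0$, and a nonempty open subset of $\mathbb R^n\times\inte\mathcal C$, with the following property. For constant $\rho$, every $\alpha>0$, and both values of $\sigma$, the gain stays a positive distance away from $K^*$ along all solutions that start in this subset. If $m\ge2$, the data can be chosen so that the LMI test holds as well.
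\end{theorem}

The first lemma lets us prescribe $A_*$ instead of $A$ and $Q$.

\begin{lemma}\label{lem:real}
For any Hurwitz $A_*$, any $B$, and any $R\succ0$, there are $A$ and $Q\succ0$ whose optimal closed-loop matrix is $A_*$.
\end{lemma}

\begin{proof}
Let $A_*^\top P^*+P^*A_*=-\eta I$ with $\eta>0$. Set $K^*=R^{-1}B^\top P^*$, $A=A_*+BK^*$, and $Q=\eta I-K^{*\top}RK^*$. Then $P^*$ is a stabilizing solution of the Riccati equation. Since $K^*=O(\eta)$, we have $Q\succ0$ for small $\eta$.
\end{proof}

The second lemma traps the gain behind a wall of higher cost. By \eqref{eq:Y} and \eqref{eq:Z}, the excess cost is
\begin{equation*}
J(\Delta)=\tr Z(\Delta)=\tr(\Delta^\top R\Delta\,Y),\qquad\Sigma=I .
\end{equation*}
We use the function $V=\tr P_K+\sigma x^\top P_Kx$ from \cite{G}. For constant $\rho$, \eqref{eq:P} and \eqref{eq:G} give
\begin{equation}
\dot V=-\sigma x^\top(Q+K^\top RK)x-\alpha\sum_i\mu_iG_i^2\le0.\label{eq:V}
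\end{equation}

\begin{lemma}\label{lem:wall}
Let $R\succ0$. Let $\mathcal S\ni0$ be a compact hyperrectangle, possibly with sides of length zero, on which $A_*-B\Delta$ is Hurwitz. Suppose that $\bar\Delta\in\mathcal S$ and $0<\ell<\bar\Delta_{11}$ satisfy
\begin{equation}
J(\bar\Delta)<\min\{J(\Delta):\Delta\in\mathcal S,\ \Delta_{11}=\ell\}.\label{eq:wall}
\end{equation}
Then data and an open set as in Theorem~\ref{th:counter} exist. If one $X\succ0$ is a strict Lyapunov matrix for all $A_*-B\Delta$ with $\Delta\in\mathcal S$, the LMI test can be satisfied as well.
\end{lemma}

\begin{proof}
Take $A(\rho)\equiv A$ and $Q$ from Lemma~\ref{lem:real}, and let $\mathcal C=K^*+\mathcal S+[-\varepsilon,\varepsilon]^{mn}$. For small $\varepsilon>0$, continuity and compactness give Assumption~\ref{as:2}, preserve the Lyapunov inequality if there is one, and yield
\begin{equation*}
J(\bar\Delta)<\beta:=\min\{J(\Delta):K\in\mathcal C,\ \Delta_{11}=\ell\}.
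\end{equation*}
Consider the points of $\mathbb R^n\times\inte\mathcal C$ with $\Delta_{11}>\ell$ and $J(\Delta)+x^\top P_Kx<\beta$. They form an open set that contains $(0,K^*+\bar\Delta)$. Along a solution that starts in this set, \eqref{eq:V} gives $J\le V-\tr P^*<\beta$ at all times. Hence $\Delta_{11}$ never equals $\ell$ and remains above it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
\emph{Two states and two inputs.} Let $B=I$,
\begin{equation*}
A_*=\begin{bmatrix}-1&100\\0&-1\end{bmatrix},\qquad
R=\begin{bmatrix}1.01\cdot10^{-4}&-10^{-2}\\-10^{-2}&1\end{bmatrix}\succ0,
\end{equation*}
and $\mathcal S=\{\diag(k_1,k_2):0\le k_1\le100,\ 0\le k_2\le1\}$. Put $p_i=1+k_i\ge1$. For $X=\diag(1,10^4)$,
\begin{equation*}
A_K^\top X+XA_K=\begin{bmatrix}-2p_1&100\\100&-2\cdot10^4p_2\end{bmatrix}\prec0 .
\end{equation*}
The solution of \eqref{eq:Y} with $\Sigma=I$ is
\begin{equation*}
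Y_{22}=\frac1{2p_2},\quad Y_{12}=\frac{100\,Y_{22}}{p_1+p_2},\quad Y_{11}=\frac{1+200\,Y_{12}}{2p_1}.
\end{equation*}
Substituting into $J$ and completing a square gives
\begin{equation*}
2J=\frac{1.01\,k_1^2}{10^4p_1}+\frac{k_2^2}{p_1+p_2}+\frac{(p_1k_2-k_1)^2+0.01\,k_1^2}{p_1p_2(p_1+p_2)} .
\end{equation*}
On the wall $k_1=1$ we have $p_1=2$ and $p_2\le2$, so
\begin{equation*}
2J\ge\frac{(2k_2)^2+(2k_2-1)^2}{16}\ge\frac1{32}.
\end{equation*}
At $(k_1,k_2)=(100,1)$, on the other hand,
\begin{equation*}
2J=\frac1{100}+\frac1{103}+\frac1{206}<\frac1{40}.
\end{equation*}
Thus \eqref{eq:wall} holds with $\ell=1$.

\emph{Three states and one input.} Let $R=1$,
\begin{equation*}
A_*=\begin{bmatrix}-2&1&0\\-2&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\7\end{bmatrix},
\end{equation*}
and $\mathcal S=\{[k\ \ 0\ \ 0]:0\le k\le5\}$. Put $a=2+k$ and $d=1+7k$. The characteristic polynomial of $A_K$ is $s^3+as^2+as+d$. It is Hurwitz because $a,d>0$ and $a^2-d=k^2-3k+3>0$. The entries $(1,1)$, $(2,2)$, $(3,3)$, and $(1,3)$ of \eqref{eq:Y} with $\Sigma=I$ read
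\begin{gather*}
Y_{12}=aY_{11}-\tfrac12,\qquad Y_{23}=aY_{12}-\tfrac12,\\
Y_{13}=\tfrac1{2d},\qquad Y_{23}=dY_{11}+aY_{13}.
\end{gather*}
Therefore
\begin{equation*}
J=k^2Y_{11}=\frac{k^2(a+1+a/d)}{2(a^2-d)} .
\end{equation*}
This equals $158/15>10$ at $k=2$ and $7375/936<8$ at $k=5$. Thus \eqref{eq:wall} holds with $\ell=2$.

\emph{Larger dimensions.} Start from the first example if $m\ge2$ and from the second if $m=1$. Replace $A_*$ by $\diag(A_*,-I)$, extend $R$ and, in the first example, $X$ by identity blocks, and pad $B$ and the elements of $\mathcal S$ with zeros. The values of $J$ on $\mathcal S$ do not change, and Lemma~\ref{lem:wall} applies.
\end{proof}

\begin{remark}
The gaps in \cite{G} can now be located. The proof of its Theorem~3 examines only the KKT points in $\inte\mathcal C$. The proof of its Theorem~5 uses $M(K)\succ0$ on the limit set, on the grounds that $K(t)\in\inte\mathcal C$ at all finite times. The limit set can nevertheless lie in $\partial\mathcal C$, where $M(K)$ is singular.
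\end{remark}

\section{Conclusion}
\label{sec:conc}

The quadratic and local stability guarantees of \cite{G} are correct and have proofs of a few lines. Its global convergence theorem is valid for all admissible data if and only if $n=1$ or $(n,m)=(2,1)$. If the LMI test is added as a hypothesis, it is valid for all admissible data if and only if $n=1$ or $m=1$. In the remaining dimensions, convergence to the optimal gain needs a further condition, such as the frequency inequality \eqref{eq:pr} or the absence of KKT points on the boundary of the hyperrectangle.

\appendix[Proof of Theorem~\ref{th:kkt}]

We use two published results.
\begin{enumerate}
\item[(i)] \cite[Thm.~2.2]{AMA}: Let $\phi$ be real analytic on $\mathbb R^d$ and let $z(t)$, $t\ge0$, be a bounded $C^1$ curve. Suppose that $\frac{d}{dt}\phi(z)\le-\delta\|\nabla\phi(z)\|\,\|\dot z\|$ for some $\delta>0$, and that $\frac{d}{dt}\phi(z)=0$ implies $\dot z=0$. Then $z(t)$ converges.
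\item[(ii)] \cite{Kelley}: Through an equilibrium of a smooth vector field, hyperbolic or not, passes a $C^1$ manifold that is tangent to the stable subspace of the Jacobian and consists of points whose solutions converge to the equilibrium.
\end{enumerate}

\begin{proof}
By Lemma~\ref{lem:real}, we can change $A$ and $Q$ so that $Q\succ0$ while keeping $A_*$. If $\mathcal C$ is translated along with $K^*$, the system in $(x,\Delta)$ is unchanged by \eqref{eq:Z} and \eqref{eq:GZ}. We may thus assume $Q\succ0$.

\emph{Convergence.} Substitute $K_i=\underline C_i+r_i(1+\sin\theta_i)$ with $|\theta_i|<\pi/2$. Then $V$ extends to an analytic function of $(x,\theta)\in\mathbb R^n\times\mathbb R^{mn}$. Since $a_ib_i=r_i^2\cos^2\theta_i$, the controller becomes
\begin{equation*}
\dot\theta_i=-\frac{\alpha}{r_i^2\cos^2\theta_i+r_i}\,\frac{\partial V}{\partial\theta_i}.
\end{equation*}
The fraction lies between two positive constants. Let $z=\theta$ if $\sigma=0$ and $z=(x,\theta)$ if $\sigma=1$, and put $\xi^2=\sigma\|x\|^2+\|\nabla_\theta V\|^2$. By \eqref{eq:V} and the compactness of $\mathcal C$, there are $\kappa_1,\kappa_2>0$ with
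\begin{equation*}
\dot V\le-\kappa_1\xi^2,\qquad\|\nabla_zV\|\le\kappa_2\xi,\qquad\|\dot z\|\le\kappa_2\xi .
\end{equation*}
The curve $z$ is bounded, because $V$ does not increase and $P_K$ is uniformly positive definite on $\mathcal C$. By (i), $K(t)\to\bar K\in\mathcal C$. Since $A_{\bar K}$ is Hurwitz, $x(t)\to0$.

\emph{The limit is a KKT point.} Write $\bar G=G(\bar K,I)$. If $\bar G_i<0$, then eventually $\dot K_i\ge\frac\alpha2|\bar G_i|\,\mu_i(K_i)>0$. So $\bar K_i>\underline C_i$, and convergence forces $\mu_i(\bar K_i)=0$. Hence $\bar K_i=\overline C_i$. In the same way, $\bar G_i>0$ forces $\bar K_i=\underline C_i$. These are the KKT conditions. An interior KKT point has $\bar G=0$ and so equals $K^*$. Together with the invariance of $\partial\mathcal C$, this proves the second assertion.

\emph{Boundary KKT points attract.} Let $\bar K\in\partial\mathcal C$ be a strictly complementary KKT point. We restrict \eqref{eq:cl} to the invariant set $x=0$, on which $\bar K$ is an equilibrium. Call $i$ active if $\bar K_i$ is an endpoint. By \eqref{eq:mu}, $\mu_i'$ equals $2$ at $\underline C_i$ and $-2$ at $\overline C_i$. For active $i$, the $i$-th row of the Jacobian is therefore $-2\alpha|\bar G_i|\,e_i^\top$, where $e_i$ is the $i$-th unit vector. So $e_i^\top$ is a left eigenvector with a negative eigenvalue, and it annihilates the center and unstable subspaces.

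It follows that the stable component of the vector $K^*-\bar K$ has the same active coordinates as this vector. It thus points strictly into $\mathcal C$ in every active coordinate. The manifold in (ii) contains a curve that leaves $\bar K$ in this direction, and hence contains points of $\inte\mathcal C$. From these points the gain converges to $\bar K\ne K^*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{G} A. Gie{\ss}ler, F. Strehle, J. Illerhaus, and S. Hohmann, ``Dynamic state-feedback control for LPV systems: Ensuring stability and LQR performance,'' arXiv:2505.22248, 2025.
\bibitem{Bu} J. Bu, A. Mesbahi, and M. Mesbahi, ``Policy gradient-based algorithms for continuous-time linear quadratic control,'' arXiv:2006.09178, 2020.
\bibitem{FP} I. Fatkhullin and B. Polyak, ``Optimizing static linear feedback: Gradient method,'' \emph{SIAM J. Control Optim.}, 2021, arXiv:2004.09875.
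\bibitem{Fazel} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{GH} A. Gie{\ss}ler and S. Hohmann, ``A lifted Hessian-Riemannian gradient flow for LQR synthesis under passivity constraints,'' arXiv:2611.20757, 2026.
\bibitem{JS} H. Th. Jongen and O. Stein, ``Constrained global optimization: Adaptive gradient flows,'' in \emph{Frontiers in Global Optimization}, Kluwer, 2003.
\bibitem{SS} V. Shikhman and O. Stein, ``Constrained optimization: Projected gradient flows,'' \emph{J. Optim. Theory Appl.}, 2009.
\bibitem{ABB} F. Alvarez, J. Bolte, and O. Brahic, ``Hessian Riemannian gradient flows in convex programming,'' \emph{SIAM J. Control Optim.}, 2004.
\bibitem{Zhou} Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, and P. Glynn, ``On the convergence of mirror descent beyond stochastic convex programming,'' \emph{SIAM J. Optim.}, 2020.
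\bibitem{SBM} S. Shakeri, P. Baranyi, and M. Mesbahi, ``Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version,'' arXiv:2608.02493, 2026.
\bibitem{SN} R. N. Shorten and K. S. Narendra, ``On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form,'' \emph{IEEE Trans. Autom. Control}, 2003.
\bibitem{KN} C. King and M. Nathanson, ``On the existence of a common quadratic Lyapunov function for a rank one difference,'' arXiv:math/0403467, 2004.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, 2005.
\bibitem{CFS} H. Chen, J. Fan, and A. M.-C. So, ``A unified framework for iterate convergence of Bregman proximal methods,'' arXiv:2608.05536, 2026.
\bibitem{Kelley} A. Kelley, ``The stable, center-stable, center, center-unstable, unstable manifolds,'' \emph{J. Differential Equations}, 1967.
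\end{thebibliography}

\end{document}
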